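# Minimax rates for distance-based splits in Fréchet regression on manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Medoid splits allow a regression tree to be grown from the matrix of distances between the responses, without computing Fréchet means. This paper determines the worst-case statistical cost of using that matrix alone. The responses lie in a bounded convex part of a Riemannian manifold of arbitrary dimension, whose squared distance is uniformly smooth and strongly convex. Their laws are dominated by a regular measure of dimension $q$. The smallest shift of the Fréchet mean that a split can detect is then $n^{-1/2}+n^{-4/q}$. For regression, we take uniform covariates, a Lipschitz regression function and a conditional law depending on $s$ of $p$ coordinates, with $p$ between a large constant and a power of $n$. The minimax squared error of Fréchet means with nonnegative distance-based weights is
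$$n^{-2/(s+2)}+n^{-8/(2s+q)} .$$
In both results the upper bound loses an arbitrarily small power of $n$ in the second term. Distances therefore suffice for the usual rate if $q<2s+8$, and do not if $q>2s+8$. The upper bounds use a multiscale geodesic Gaussian criterion, combined for regression with a search over subsets of $s$ coordinates. The lower bounds hold for positive definite matrices whose size grows with $n$.

## 1. Introduction

We ask how much is lost when the splits of a tree for random objects are chosen from pairwise distances. On smooth manifolds the answer depends on the intrinsic dimension of the responses, and the loss is caused by curvature.

Fréchet regression (Petersen and Müller, 2019) estimates the minimizer of a conditional expected squared distance. Forests for this problem were proposed by Capitaine et al. (2019) and Qiu et al. (2022). Their splits require many Fréchet means, each of which can be expensive. Bulté and Sørensen (2023) replace these means by medoids, so that trees are fitted from a precomputed distance matrix and a single mean is computed for each prediction. They prove consistency, and they leave open both the effect of the approximation and rates under assumptions on the data alone.

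Other splitting rules use the responses in the same way. Tsagkrasoulis and Montana (2017) use sums of pairwise distances. Geurts et al. (2006) and Ćevid et al. (2022) use positive definite kernels. Energy statistics (Lyons, 2013) and distance profiles (Dubey et al., 2024) are related tools for comparing samples. The rate results we know for Fréchet regression, such as Schötz (2020) and Zhou (2026), do not ask what restricting the weights to the distance matrix costs. McPherson and Maggioni (2026) study a different problem, the computation of Fréchet means on an unknown submanifold.

Our main result, Theorem 2, gives the minimax exponent for all estimators whose weights are built from the covariates and the distance matrix, under the assumptions summarized in the abstract. Its lower bound covers medoid forests and every other distance-based splitting rule, at any computational cost. For $q>2s+8$ these are all polynomially slower, in the worst case, than a method that computes Fréchet means while fitting (Proposition 2). Theorem 1 is the corresponding result for one split.

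The two bounds come from the same geometric fact. At scale $r$, curvature changes squared distances by order $r^4$.

- For the lower bound, we use this change to cancel exactly the effect of a shift of size $r^2$ in the mean.
- For the upper bound, we show that nothing larger can be hidden. The difficulty is that the responses form an unknown, possibly rough, subset of a space of unbounded dimension. The relevant scales can also be much finer than the typical spacing of the sample, so only close pairs carry information. Geodesic Gaussian kernels count such pairs, but on a curved space they are not positive definite for all bandwidths (Feragen et al., 2015). We prove that a suitable sum of them still controls the distance between Fréchet means.

Several ingredients are borrowed. The test statistic has the form of the maximum mean discrepancy (Gretton et al., 2012). The random signs in the lower bound follow Ingster (1987) and Paninski (2008). The exponent $4/q$ has the form found for testing against smooth discriminators on a known Euclidean domain (Tang and Yang, 2023). Here no class of discriminators is prescribed, and the relevant order of smoothness, two, comes from curvature. We also use the IMS localization formula (Cycon et al., 1987) and median-of-means selection (Lecué and Lerasle, 2020).

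Section 2 describes the setting. Section 3 introduces the splitting criterion, and Section 4 states the regression rates. Section 5 gives examples, including the configuration behind the lower bounds. Section 6 discusses the scope of the results. Proofs are in the appendix.

## 2. Background

### 2.1 Fréchet regression

For a law $P$ on a metric space $(\Omega,d)$, write
$$F_P(\omega)=\int d(y,\omega)^2P(dy),\qquad m(P)=\arg\min_{\omega\in\Omega}F_P(\omega).$$
We observe independent copies $(X_i,Y_i)$, $i\le n$, of a pair $(X,Y)$ in $[0,1]^p\times\Omega$. If $P_x$ is the law of $Y$ given $X=x$, the regression function is $m(x)=m(P_x)$. The risk of an estimator is
$$R(\hat m)=\mathbb E\int d(\hat m(x),m(x))^2\,dx .$$

Fix constants $\Lambda,A\ge1$ and an integer $q\ge1$. Derivatives are measured in operator norm.

**Assumption 1 (Geometry).** $\Omega$ is a compact geodesically convex set of diameter at most one in a complete Riemannian manifold of any finite dimension. For all $a,b\in\Omega$:

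1. the injectivity radius at $a$ exceeds $1/\Lambda$;
2. the map $(u,v)\mapsto d(\exp_au,\exp_bv)^2$ has continuous derivatives of orders one to four bounded by $\Lambda$ on $|u|,|v|\le1/\Lambda$;
3. the Hessian of $d(a,\cdot)^2$ at $b$ is at least $1/\Lambda$.

**Assumption 2 (Response dimension).** There is a probability measure $\pi$ with support $S\subset\Omega$ such that
$$A^{-1}r^q\le\pi(B(y,r))\le Ar^q\qquad(y\in S,\ 0<r\le1).$$
Every response law $P$ under consideration satisfies $P\le A\pi$.

Neither $S$ nor $\pi$ is known. The set $S$ need not be a submanifold, and it need not contain the Fréchet means. No constant below depends on the dimension of the manifold.

### 2.2 Distance-based estimators

Let $\Delta=(d(Y_i,Y_j))_{i,j\le n}$. We call an estimator *distance-based* if
$$\hat m(x)=\arg\min_{\omega\in\Omega}\sum_{i=1}^nw_i(x)\,d(\omega,Y_i)^2,\qquad w_i(x)\ge0,\quad\sum_iw_i(x)=1,$$
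where the weights are measurable functions of $x$, the covariates, $\Delta$ and independent randomness. The final minimization has full access to $\Omega$.

The Metric Random Forest of Bulté and Sørensen (2023) is distance-based for every choice of its tuning parameters. So is any forest of this weighted form whose splitting criterion is a function of $\Delta$.

## 3. Splitting criterion on manifolds

Fix $\varepsilon\in(0,1/2)$. Take a ratio $\lambda>1$, an initial bandwidth $h_0$ and a final bandwidth $\eta\le h_0$. With $h_\ell=h_0\lambda^{-\ell}$, define
$$k(y,y')=\sum_{\ell\ge0:\ h_\ell\ge\eta}h_\ell^{\,4-q-\varepsilon}\exp\{-d(y,y')^2/h_\ell^2\}.\tag{1}$$
For a signed measure $\nu$, put
$$(k\nu)(y)=\int k(y,y')\nu(dy'),\qquad T(\nu)=\int k\nu\,d\nu .$$
A split whose children have response laws $P$ and $Q$ is scored by an unbiased estimate of $T(P-Q)$. The kernel need not be positive definite, and the next result is what replaces that property.

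**Proposition 1.** Suppose Assumptions 1 and 2 hold. There are $\lambda,h_0,C$, depending only on $\Lambda,A,q,\varepsilon$, with the following property. For every $\eta\le h_0$ there is a seminorm $\|\cdot\|$ on signed measures such that, for $P,Q\le A\pi$ and $\nu=P-Q$,
$$d(m(P),m(Q))\le C\|\nu\|,\qquad T(\nu)\ge C^{-1}\|\nu\|^2-C\eta^{4-\varepsilon},\tag{2}$$
$$\|k\nu\|_{L^2(\pi)}\le C\|\nu\|,\qquad\|k\|_{L^2(\pi\otimes\pi)}\le C(1+\eta^{4-\varepsilon-q/2}).\tag{3}$$

We use these values of $\lambda$ and $h_0$ from now on. Consider $n$ independent observations from each of $P$ and $Q$. A test is distance-based if it uses only the group labels, the pooled distance matrix and independent randomness.

**Theorem 1.** Let $n$ be large enough.

(a) For every $\alpha\in(0,1/2)$ there is a distance-based test with the following properties under Assumptions 1 and 2. It rejects with probability at most $\alpha$ if $P=Q$. It rejects with probability at least $1-\alpha$ if
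$$d(m(P),m(Q))\ge C\,(n^{-1/2}+n^{-4/q+\varepsilon}).$$
The test and $C$ depend only on $\Lambda,A,q,\varepsilon,\alpha$, and the test also on $n$.

(b) Suppose $\Lambda$ and $A$ exceed constants depending only on $q$. There is a ball $\Omega$ of positive definite matrices of size $O(n^2)$ that satisfies Assumption 1 and has the following property. Every distance-based test of level $1/4$ has power at most $1/2$ against some pair satisfying Assumption 2 and
$$d(m(P),m(Q))\ge C^{-1}(n^{-1/2}+n^{-4/q}).$$

The parametric threshold is thus attainable for $q<8$ and unattainable for $q>8$. For comparison, under Assumption 2 the nearest observation to a fixed point is typically at distance of order $n^{-1/q}$ or more. That is the resolution available to a medoid.

## 4. Asymptotic theory

Fix an integer $s\ge1$.

**Assumption 3 (Sparse Lipschitz model).** $X$ is uniform on $[0,1]^p$, with $s\le p\le n^A$. The law $P_x$ depends only on $x_{J_*}$, for an unknown set $J_*$ of $s$ coordinates. Moreover, $d(m(x),m(x'))\le A\|x-x'\|_\infty$.

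Our estimator is a single honest tree. Put
$$B=\big\lceil\min\{n^{1/(s+2)},\,n^{4/(2s+q)}\}\big\rceil .$$
For a set $J$ of $s$ coordinates, cut each coordinate in $J$ into $B$ equal intervals. This gives $B^s$ leaves, and we write $L_J(x)$ for the leaf containing $x$.

Let $G$ be the smallest odd integer above $8\log(np^s)$. From the first half of the sample form $G$ groups $I_1,\dots,I_G$ of size $n'=\lfloor n/(2G)\rfloor$. Take $\eta=(B^{s/2}/n')^{2/q}$ in (1), and compute
$$\hat U_g(J)=\frac{B^s}{n'(n'-1)}\sum_{i\ne j\in I_g}\mathbf 1\{L_J(X_i)=L_J(X_j)\}\,k(Y_i,Y_j).$$
Select
$$\hat J\in\arg\min_J\ \max_{J'}\ \operatorname{med}_g\{\hat U_g(J')-\hat U_g(J)\}.\tag{4}$$
Finally, let $\hat m(x)$ be the Fréchet mean of the second-half responses in $L_{\hat J}(x)$. If that leaf is empty, use the whole second half. No Fréchet mean is computed before this last step.

**Theorem 2.** Let $n$ be large enough.

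(a) Under Assumptions 1–3, the distance-based estimator above satisfies
$$R(\hat m)\le C\big(n^{-2/(s+2)}+n^{-8/(2s+q)+\varepsilon}\big),$$
where $C$ depends only on $\Lambda,A,q,s,\varepsilon$.

(b) Suppose $\Lambda$, $A$ and $p$ exceed constants depending only on $q$ and $s$, and $p\le n^A$. There is a ball $\Omega$ of positive definite matrices of size $O(n^2)$ that satisfies Assumption 1 and has the following property. Every distance-based estimator has
$$R(\hat m)\ge C^{-1}\big(n^{-2/(s+2)}+n^{-8/(2s+q)}\big)$$
for some distribution satisfying Assumptions 2 and 3.

The second term is entirely due to the restriction to distances.

**Proposition 2.** Under Assumptions 1 and 3, there is an estimator that computes Fréchet means while fitting and has risk at most $Cn^{-2/(s+2)}$.

If $q<2s+8$, taking $\varepsilon$ small shows that (4) attains this rate exactly. If $q>2s+8$, no distance-based estimator attains it uniformly.

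## 5. Examples

### 5.1 Spherical data

On a unit sphere of any dimension, $d(y,y')^2=\arccos^2\langle y,y'\rangle$. The function $\arccos^2$ is analytic on $(-1,1]$, and the Hessian of the squared distance is at least $2\cot1$ at distances up to one. Hence closed convex sets of diameter at most one satisfy Assumption 1 with an absolute constant.

### 5.2 Positive definite matrices

Give the positive definite matrices the affine-invariant distance $d(a,b)=\|\log(a^{-1/2}ba^{-1/2})\|_F$. This is a Hadamard manifold (Bridson and Haefliger, 1999, Chapter II.10), so parts 1 and 3 of Assumption 1 hold.

For part 2, homogeneity reduces the problem to $a=I$ and $b=e^z$ with $\|z\|_F\le1$. The function to be bounded is $\operatorname{tr}(\log W)^2$, where $W=e^{-u}e^{z/2}e^ve^{z/2}$. Let $u,v$ be complex symmetric matrices with Frobenius norms below a small absolute constant. Then $W$ is close to $e^z$, so its resolvent is uniformly bounded on a fixed contour around $[e^{-1},e]$ in the right half-plane.

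Write $\log W=(W-I)f(W)$ with $f(t)=\log t/(t-1)$. The operator norm of $f(W)$ and the Frobenius norm of $W-I$ are bounded, so $\|\log W\|_F$ is bounded. Cauchy's estimates now give part 2, with a constant independent of the size of the matrices.

### 5.3 A configuration that hides its mean

The matrices
$$\exp\Big\{\sum_{c=1}^Nv_c\,(e_0e_c^\top+e_ce_0^\top)/\sqrt2\Big\},\qquad v\in\mathbb R^N,$$
form a totally geodesic hyperbolic space $\mathbb H$ of curvature $-1/8$. Here $v$ is a normal coordinate at the identity, which we denote by $o$. Using diagonal blocks, we obtain a totally geodesic copy of
$$\mathbb R^q\times\mathbb R\times\mathbb H_+\times\mathbb H_-$$
among the matrices of size $q+2N+3$. Let $\Omega$ be the closed ball of radius $1/2$ around the identity in this matrix space.

Take a large integer $R$, and put $r=1/R$ and $N=R^q$. Two points of $\mathbb H$ at distance $r$ from $o$ in orthogonal directions are at distance $\rho$, where $\cosh(\rho/\sqrt8)=\cosh^2(r/\sqrt8)$. Thus $\rho^2=2r^2+r^4/24+O(r^6)$. Define $\delta>0$ by
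$$2r^2+4\delta^2=\rho^2,\qquad\text{so that}\quad\delta\asymp r^2\ \text{ and }\ \delta\le r^2.\tag{5}$$

Divide the cube $[-1/(4\sqrt q),1/(4\sqrt q)]^q$ into $N$ equal subcubes, and let $c(u)$ index the one containing $u$. Fix hidden signs $\sigma\in\{\pm1\}^N$. A response is generated from a point $u$ of the cube and two signs $\beta,\zeta$. With $\xi=\beta\sigma_{c(u)}$, its coordinates are

- $u$ in $\mathbb R^q$ and $\delta\xi$ in $\mathbb R$;
- $\exp_o(\zeta re_{c(u)})$ in $\mathbb H_\xi$, and $o$ in $\mathbb H_{-\xi}$.

By (5), the squared distance between two responses is
$$|u-u'|^2+\begin{cases}\rho^2,&(c(u),\beta)\ne(c(u'),\beta'),\\ r^2(\zeta-\zeta')^2,&(c(u),\beta)=(c(u'),\beta').\end{cases}\tag{6}$$
This does not depend on $\sigma$.

For $|\psi|\le1/2$, let $P^\psi_\sigma$ be the law of the response when $u$ is uniform, $\zeta$ is an independent fair sign, and $\beta$ has conditional mean $\psi\sigma_{c(u)}$. Then $\mathbb E\xi=\psi$. Fréchet means in the product are computed factor by factor, and the hyperbolic components are symmetric about $o$. Therefore
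$$m(P_\sigma^\psi)=(0,\delta\psi,o,o).\tag{7}$$

Assumption 2 holds with $\pi=P^0_\sigma$ and a constant depending only on $q$. Indeed, $P^\psi_\sigma\le\frac32\pi$. A ball of radius $t$ has mass $O(t^q)$, because $u$ must lie within $t$ of its center. For the lower bound on the mass, use the points with the same $(c,\beta,\zeta)$ if $t\le4r$, and all points with $|u-u'|\le t/2$ if $t>4r$.

## 6. Discussion

In a Euclidean space, the distance matrix determines the distances between all weighted means and observations, so it costs nothing to rely on it. Theorem 2 shows that this fails on the class of smooth manifolds, and gives the exponent of the loss. More smoothness cannot remove the loss, since the hard example is a symmetric space.

The results have several limits.

- The lower bounds let the ambient dimension grow with $n$. They describe high-dimensional objects, and say nothing about the limit on one fixed finite-dimensional manifold.
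- In the hard example the mean is outside the support. Bulté and Sørensen (2023) assume that it is inside when proving consistency of the medoid. Quantitative lower bounds on the mass near the mean define a different problem.
- The whole conditional law is assumed sparse, because our criterion also reacts to changes that leave the mean fixed.
- Rule (4) searches over all sets of $s$ coordinates, and its tuning uses $s$, $q$, $\Lambda$ and $A$. We do not prove rates for its greedy version, and we do not remove the factor $n^\varepsilon$.

Singular spaces are harder. In Section 5.3, replace each hyperbolic space by a star with legs indexed by $(c,\zeta)$. Then $\rho=2r$ and $\delta=r/\sqrt2$. The proof of Theorem 2(b), with $B=R$, gives the larger lower bound $n^{-4/(s+q)}$ on the resulting Hadamard spaces. We do not know the matching upper bound there.

## Appendix A. Proofs

Constants $C$ may depend on $\Lambda,A,q,s,\varepsilon,\alpha$. In Sections A.1–A.3, until $\lambda$ is fixed, they depend on neither $\lambda$ nor $\varepsilon$, and constants that may depend on $\lambda$ are written $C_\lambda$. Put $w(t)=(1+t)^{-q-1}$.

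### A.1 Statement of useful results

We use two standard facts. First, by the Schur test, a matrix with absolute row sums at most $a$ and absolute column sums at most $b$ has squared operator norm at most $ab$. Second, a U-statistic of order two with symmetric kernel $H$, based on $n\ge2$ observations, has variance at most
$$\frac4n\,\mathbb E\big[\mathbb E\{H(Z,Z')\mid Z\}^2\big]+\frac4{n^2}\,\mathbb EH(Z,Z')^2.\tag{8}$$

**Lemma 1.** Under Assumption 1, $m(P)$ is unique. For $\omega\in\Omega$,
$$|\nabla F_P(\omega)|\asymp d(\omega,m(P)),\qquad F_P(\omega)-F_P(m(P))\asymp d(\omega,m(P))^2 .$$
Consequently,
$$d(m(P),m(Q))\le C\Big|\int\log_{m(P)}y\ (Q-P)(dy)\Big|,\tag{9}$$
and the Fréchet mean of $n$ independent draws from $P$ has mean squared error at most $C/n$.

*Proof.* The Hessian of $F_P$ lies between $1/\Lambda$ and $\Lambda$ on the convex set $\Omega$, so the minimizer $m$ is unique. Optimality gives $\langle\nabla F_P(m),\log_my\rangle\ge0$ for $y\in\Omega$. Since $\nabla F_P(m)=-2\int\log_my\,P(dy)$, integrating over $y$ shows that $\nabla F_P(m)=0$.

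The two comparisons follow by integrating the Hessian along a geodesic from $m$. Applying the first to $F_Q$ at $m(P)$ gives (9). For an empirical measure $Q$, the vector in (9) is an average of independent, centered, bounded vectors. ∎

**Normal coordinates.** For $a\in\Omega$, let $D(u,v)=d(\exp_au,\exp_av)^2$. The metric tensor at $u$ is $\frac12\partial_v^2D(u,v)|_{v=u}$. It equals the identity at zero and has bounded derivative. On a ball of radius $1/C$ it is therefore within a factor two of the identity, and its Christoffel symbols are bounded. By their transformation rule, changes between two such charts have bounded first and second derivatives.

Put $E(u,v)=D(u,v)-|u-v|^2$. Both $E$ and $\nabla E$ vanish on the diagonal, and $\nabla^2E(0,0)=0$. Hence, for $|u|,|v|\le2H$ with $H$ small,
$$|\nabla^jE(u,v)|\le CH|u-v|^{2-j}\quad(j=0,1,2),\qquad|\nabla^jE|\le C\quad(j=3,4).\tag{10}$$
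In particular, $\frac12|u-v|^2\le D(u,v)\le2|u-v|^2$.

**Nets and local seminorms.** Let $\mathcal N_h$ be a maximal $h$-separated subset of $S$. By Assumption 2, a ball of radius $t\ge h$ contains at most $C(t/h)^q$ of its points. Summing over dyadic annuli gives, for $h'\le h$ and $y\in S$,
$$\sum_{c\in\mathcal N_{h'}}w(d(y,c)/h)\le C(h/h')^q,\qquad\int w(d(y,y')/h)\,\pi(dy')\le Ch^q.\tag{11}$$

For $c\in\mathcal N_h$, with $h$ small, define
$$[f]_{c,h}=\max_{j\le2}\ h^j\sup_{|u|\le2h}|\nabla^j(f\circ\exp_c)(u)|.$$
For a function $K$ of two points, define $[K]_{c,c',h}$ in the same way, using up to two derivatives in each variable. For a finite signed measure $\nu$ on $S$, let
$$n_{c,h}=\sup\Big\{\int\varphi\,d\nu:\ \varphi\in C^2,\ \operatorname{supp}\varphi\subset B(c,2h),\ [\varphi]_{c,h}\le1\Big\}.$$

We need a partition of unity. Let $\vartheta_c$ be a smooth function of $d(\cdot,c)^2/h^2$ that equals one on $B(c,6h/5)$ and vanishes outside $B(c,3h/2)$. Put $\chi_c=\vartheta_c\,\Phi(\sum_{c'}\vartheta_{c'}^2)$, where $\Phi$ is smooth and $\Phi(t)=t^{-1/2}$ for $t\ge1$. The supports have bounded overlap, $[\chi_c]_{c,h}\le C$, and $\sum_c\chi_c^2=1$ within distance $h/5$ of $S$.

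Writing $f=\sum_c\chi_c^2f$ on $S$, and then doing the same in each variable of $K$, gives
$$\Big|\int f\,d\nu\Big|\le C\sum_c[f]_{c,h}\,n_{c,h},\qquad\Big|\iint K\,d\nu\,d\nu\Big|\le C\sum_{c,c'}[K]_{c,c',h}\,n_{c,h}\,n_{c',h}.\tag{12}$$

Finally, let $g_h(y,y')=\exp\{-d(y,y')^2/h^2\}$. Assumption 1 and the identity $|\nabla d(\cdot,y')^2|=2d(\cdot,y')$ give
$$[g_h]_{c,c',h}\le C\exp\{-d(c,c')^2/(Ch^2)\}.\tag{13}$$

### A.2 Approximation by Gaussians

The next lemma approximates a bump by Gaussians of a fixed bandwidth. What matters is that the constant in (14) depends on neither $\lambda$ nor the dimension.

**Lemma 2.** Let $\lambda\ge5$. Let $Z$ be a finite subset of a Euclidean space, with at most $C\lambda^{2q}$ points of norm at most $\lambda$. Let $\varphi\in C^2$ vanish outside $\{|y|\le4\}$ and satisfy $|\nabla^j\varphi|\le1$ for $j\le2$. Then there is a signed measure $\mu$ with $\int(1+|z|)^{q+1}|\mu|(dz)\le C_\lambda$ such that $g(y)=\int e^{-|y-z|^2}\mu(dz)$ satisfies
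$$\begin{aligned}|\nabla^2(\varphi-g)(y)|&\le Cw(|y|)&&\text{for all }y,\\ |(\varphi-g)(z)|+|\nabla(\varphi-g)(z)|&\le C\lambda^{-2}w(|z|)&&\text{for }z\in Z.\end{aligned}\tag{14}$$

*Proof.* Let $V$ be a nonzero subspace of dimension at most $C\lambda^{2q}$ containing $z$ and $\nabla\varphi(z)$ for every $z\in Z$ with $|z|\le\lambda$. Let $\Pi$ be the orthogonal projection onto $V$, and put
$$\varphi_1(y)=\varphi(\Pi y)\,e^{-|y-\Pi y|^2}.$$
At the points just listed, $\varphi_1$ and $\varphi$ have the same value and gradient. On the support of $\varphi_1$ we have $|y-\Pi y|^2\ge|y|^2-16$. Hence $|\nabla^j\varphi_1(y)|\le C(1+|y|)^{-q-3}$ for $j\le2$. At the remaining points of $Z$, the function $\varphi$ vanishes and this bound is at most $C\lambda^{-2}w(|z|)$. Thus (14) holds with $\varphi_1$ in place of $g$.

Choose a Schwartz probability density on $V$ with compactly supported Fourier transform. Rescale it, depending only on $\dim V$ and $\lambda$, to obtain a density $\theta$ with
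$$\int(1+|z|)^{q+1}\theta(z)\,dz\le2,\qquad\int|z|(1+|z|)^{q+1}\theta(z)\,dz\le\lambda^{-2}.$$
Let $\tilde\varphi=\varphi|_V*\theta$. We have $|\nabla^j\varphi(v-z)|\le Cw(|v|)(1+|z|)^{q+1}$ for $j\le2$. Together with the mean value theorem, this gives on $V$
$$|\nabla^j\tilde\varphi(v)|\le Cw(|v|)\quad(j\le2),\qquad|\nabla^j(\tilde\varphi-\varphi|_V)(v)|\le C\lambda^{-2}w(|v|)\quad(j\le1).$$

Set $g(y)=\tilde\varphi(\Pi y)e^{-|y-\Pi y|^2}$. The Gaussian factor and its first two derivatives are bounded by $Cw(|y-\Pi y|)$, and $w(|\Pi y|)\,w(|y-\Pi y|)\le w(|y|)$. So (14) holds for $g$.

Dividing Fourier transforms shows that $\theta=\kappa*e^{-|\cdot|^2}$ on $V$ for a Schwartz function $\kappa$. Then $g$ has the required form, with $\mu$ the measure on $V$ with density $\varphi|_V*\kappa$. Its moment is bounded in terms of $\dim V$ and $\kappa$, and hence by $C_\lambda$. ∎

### A.3 Properties of the splitting criterion

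Define
$$x_h=h^{4-q}\sum_{c\in\mathcal N_h}n_{c,h}^2,\qquad T_h=\iint g_h\,d\nu\,d\nu .$$
The main step says that what the kernel misses at one scale is passed to the next with a bounded loss.

**Lemma 3.** There is a constant $C_*$, independent of $\lambda$, with the following property. For each $\lambda\ge5$ there are $\Gamma_\lambda,h_0>0$ such that, for all $h\le h_0$ and all finite signed measures $\nu$ on $S$,
$$x_h\le\Gamma_\lambda h^{4-q}T_h+C_*x_{h/\lambda}.$$

*Proof.* Put $H=\sqrt h$, and let $(\chi_a)_{a\in\mathcal N_H}$ be the partition at scale $H$. Write $n_c=n_{c,h}$ and $n'_{c'}=n_{c',h/\lambda}$.

*Step 1: comparison with flat kernels.* Define
$$g_h^a(y,y')=e^{-|\log_ay-\log_ay'|^2/h^2},\qquad T^a=\iint\chi_a(y)\chi_a(y')\,g^a_h(y,y')\,d\nu\,d\nu .$$
Each $T^a$ is nonnegative. It is the squared norm of the embedding of $\chi_a\nu$ in the Gaussian reproducing kernel Hilbert space on the tangent space at $a$.

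Within distance $2h$ of $S$, the localization identity gives
$$\begin{aligned}K&:=g_h-\sum_a\chi_a(y)\chi_a(y')g_h^a\\&\;=\frac12\sum_a\{\chi_a(y)-\chi_a(y')\}^2g_h+\sum_a\chi_a(y)\chi_a(y')(g_h-g_h^a).\end{aligned}$$
Fix $c,c'\in\mathcal N_h$ and put $t=d(c,c')/h$. Only boundedly many terms are nonzero on $B(c,2h)\times B(c',2h)$.

In the first sum, $[\chi_a(y)-\chi_a(y')]_{c,c',h}\le C(h/H)(1+t)$, and (13) applies to $g_h$. In the second sum,
$$g_h-g_h^a=-\frac E{h^2}\int_0^1\exp\Big\{-\frac{|u-v|^2+\tau E}{h^2}\Big\}\,d\tau ,$$
where $u=\log_ay$ and $v=\log_ay'$. By (10), $[E/h^2]_{c,c',h}\le CH(1+t)^2$, and the integral obeys the bound (13). It follows that $[K]_{c,c',h}\le C\sqrt h\,w(t)$. By (11), (12) and the Schur test,
$$\sum_aT^a\le T_h+C\sqrt h\sum_cn_c^2.\tag{15}$$

*Step 2: approximation of the test functions.* For each $c\in\mathcal N_h$, choose an admissible $\varphi_c$ with $\int\varphi_c\,d\nu\ge n_c/2$. The product $\chi_a\varphi_c$ is nonzero for boundedly many $a$.

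For each such $a$, use the normal chart at $a$, centered at the image of $c$ and rescaled by $1/h$. In these coordinates $\chi_a\varphi_c$ is supported in the ball of radius four and has bounded derivatives up to order two. Let $Z$ be the image of $\mathcal N_{h/\lambda}\cap B(a,2H)$. At most $C\lambda^{2q}$ of its points have norm at most $\lambda$. Apply Lemma 2, after dividing by a constant, and call the resulting function $g_{c,a}$ when it is viewed on the manifold. Then
$$\int\varphi_c\,d\nu=\sum_a\int g_{c,a}\chi_a\,d\nu+\sum_a\int f_{c,a}\,d\nu,\qquad f_{c,a}=\chi_a(\chi_a\varphi_c-g_{c,a}).\tag{16}$$

*Step 3: the Gaussian part.* We use the moment bound in Lemma 2 and the inequality
$$e^{-|y+z-z'|^2}\le Cw(|y|)(1+|z|)^{q+1}(1+|z'|)^{q+1}.$$
They show that, in the reproducing kernel Hilbert space at $a$,
$$|\langle g_{c,a},g_{\tilde c,a}\rangle|\le C_\lambda\,w(d(c,\tilde c)/h).$$
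By (11), this Gram matrix has operator norm at most $C_\lambda$. Hence
$$\sum_c\Big(\int g_{c,a}\chi_a\,d\nu\Big)^2\le C_\lambda T^a.\tag{17}$$

*Step 4: the remainder.* Let $c'\in\mathcal N_{h/\lambda}$. The function $f_{c,a}$ vanishes on $B(c',2h/\lambda)$ unless $c'\in B(a,2H)$, in which case the image of $c'$ is in $Z$. Taylor's formula at that point and (14) give
$$[f_{c,a}]_{c',h/\lambda}\le C\lambda^{-2}w(d(c,c')/h).$$
By (11), the matrix $w(d(c,c')/h)$ has sums over $c'$ at most $C\lambda^q$ and sums over $c$ at most $C$. Applying (12) at scale $h/\lambda$, and then the Schur test, yields
$$\sum_c\Big(\sum_a\int f_{c,a}\,d\nu\Big)^2\le C\lambda^{q-4}\sum_{c'}n_{c'}'^{\,2}.\tag{18}$$

Combining (15)–(18), with one fixed constant $C_\lambda$, gives
$$\sum_cn_c^2\le C_\lambda\Big(T_h+C\sqrt h\sum_cn_c^2\Big)+C\lambda^{q-4}\sum_{c'}n_{c'}'^{\,2}.$$
Choose $h_0$ so small that $C_\lambda C\sqrt{h_0}\le1/2$. Move the corresponding term to the left and multiply by $2h^{4-q}$. ∎

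*Proof of Proposition 1.* Fix $\lambda\ge5$ with $\lambda^\varepsilon\ge2C_*$, and take $h_0$ from Lemma 3. Let $h_L$ be the last bandwidth in (1), so that $h_L\asymp\eta$. Define
$$\|\nu\|^2=\sum_{\ell=0}^Lh_\ell^{-\varepsilon}x_{h_\ell}.$$

Since $|\nu|\le2A\pi$, we have $n_{c,h}\le Ch^q$ and so $x_h\le Ch^4$. Multiply the inequality of Lemma 3 at $h=h_\ell$ by $h_\ell^{-\varepsilon}$ and sum over $\ell$. This gives
$$\|\nu\|^2\le\Gamma_\lambda T(\nu)+\tfrac12\|\nu\|^2+C\eta^{4-\varepsilon},$$
which is the second inequality in (2).

For $\omega\in\Omega$ and a unit tangent vector $v$ at $\omega$, the function $f(y)=\langle\log_\omega y,v\rangle$ is $-\frac12$ times a first derivative of the squared distance. Assumption 1 therefore gives $[f]_{c,h_0}\le C$. By (12), $|\int f\,d\nu|\le C\sqrt{x_{h_0}}\le C\|\nu\|$. Together with (9), this proves the first inequality in (2).

For $y\in S$, (12) and (13) give $|(g_h\nu)(y)|\le C\sum_cw(d(y,c)/h)\,n_{c,h}$. By Cauchy–Schwarz and (11),
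$$\|g_h\nu\|^2_{L^2(\pi)}\le Ch^q\sum_cn_{c,h}^2=Ch^{2q-4}x_h .$$
Therefore
$$\|k\nu\|_{L^2(\pi)}\le C\sum_\ell h_\ell^{2-\varepsilon/2}(h_\ell^{-\varepsilon}x_{h_\ell})^{1/2}\le C\|\nu\|.$$
Finally, (11) gives $\|g_h\|_{L^2(\pi\otimes\pi)}\le Ch^{q/2}$. The norm of $k$ is thus bounded by a geometric sum with exponent $4-\varepsilon-q/2$, which is nonzero. This proves (3). ∎

### A.4 Upper bounds

*Proof of Theorem 1(a).* Pair the observations as $(Y_i,Y_i')$. Let $\hat T$ be the U-statistic with kernel
$$k(Y_i,Y_j)+k(Y_i',Y_j')-k(Y_i,Y_j')-k(Y_i',Y_j).$$
Its mean is $T(\nu)$, where $\nu=P-Q$. Its first projection is $(k\nu)(Y_i)-(k\nu)(Y_i')$.

Take $\eta=n^{-2/q}$ and $\tau=n^{-1}+\eta^{4-\varepsilon}$. By (3) and (8), the standard deviation of $\hat T$ is at most $C(\|\nu\|n^{-1/2}+\tau)$. Reject when $\hat T$ exceeds a large multiple of $\tau$. Chebyshev's inequality gives the level, since $\nu=0$ under the null hypothesis. By (2), it gives the power whenever $\|\nu\|^2\ge C\tau$. This holds under the stated separation, again by (2). ∎

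*Proof of Theorem 2(a).* Let $P_{J,x}$ be the law of $Y$ given $X\in L_J(x)$. Put
$$\nu_{J,x}=P_{J_*,x}-P_{J,x},\qquad e(J)^2=\mathbb E\|\nu_{J,X}\|^2 .$$
The mean of $\hat U_g(J)$ is $\mathbb E\,T(P_{J,X})$. The coordinates of $X$ are independent and $P_x$ depends only on $x_{J_*}$. Hence $P_{J,X}$ is the conditional expectation of $P_{J_*,X}$ given $L_J(X)$. Since $T$ is a quadratic form, the cross term vanishes, and (2) gives
$$\mathbb E\{\hat U_g(J_*)-\hat U_g(J)\}=\mathbb E\,T(\nu_{J,X})\ge C^{-1}e(J)^2-C\eta^{4-\varepsilon}.$$

The first projection of this difference of U-statistics is $(k\nu_{J,X})(Y)$. Its second moment is at most $Ce(J)^2$, by (3) and $P_x\le A\pi$. The second moment of the kernel of the difference is at most $CB^s\|k\|^2_{L^2(\pi\otimes\pi)}$. Put $\tau=\eta^{4-\varepsilon}+B^{s/2}/n'$. By (8) and the choice of $\eta$, the standard deviation is at most $C\{e(J)/\sqrt{n'}+\tau\}$.

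Chebyshev's inequality now shows that, with probability at least $3/4$,
$$\hat U_g(J_*)-\hat U_g(J)\ge C^{-1}e(J)^2-C\tau .$$
By Hoeffding's inequality, the median over $g$ violates this bound with probability at most $e^{-G/8}$. The bound therefore holds for the medians of all $J$ with probability at least $1-1/n$.

On this event the objective in (4) is at most $C\tau$ at $J_*$, because $G$ is odd and the median is antisymmetric in $(J,J')$. It is then at most $C\tau$ at $\hat J$. Taking $J'=J_*$ gives $e(\hat J)^2\le C\tau$.

Three errors remain to be added.

1. For $x'\in L_{J_*}(x)$, Lemma 1 and Assumption 3 give $|\nabla F_{P_{x'}}(m(x))|\le C/B$. Averaging over the leaf and using Lemma 1 again gives $d(m(x),m(P_{J_*,x}))\le C/B$.
2. By (2), $\int d(m(P_{J_*,x}),m(P_{\hat J,x}))^2dx\le Ce(\hat J)^2$.
3. The second half is independent of $\hat J$. The number $N_x$ of its observations in a leaf is binomial, so $\mathbb E\min(1,1/N_x)\le CB^s/n$. By Lemma 1, $\mathbb E\,d(\hat m(x),m(P_{\hat J,x}))^2\le CB^s/n$.

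Thus $R(\hat m)\le C(B^{-2}+B^s/n+\tau)$. Since $n'\ge n/(C\log n)$, we have
$$B^{s/2}/n'\le CB^s/n\le Cn^{-2/(s+2)},\qquad\eta^4\le Cn^{-8/(2s+q)}(\log n)^{8/q}.$$
In particular $\eta\le h_0$ for large $n$, and $\eta^{4-\varepsilon}\le Cn^{-8/(2s+q)+\varepsilon}$. The choice of $B$ bounds $B^{-2}$ as required. ∎

*Proof of Proposition 2.* Take $B=\lceil n^{1/(s+2)}\rceil$. For every $J$, fit the leafwise Fréchet means $\hat m_J$ on the first half of the sample. Items 1 and 3 above give $R(\hat m_{J_*})\le Cn^{-2/(s+2)}$.

Select $J$ by minimizing $\sum_id(Y_i,\hat m_J(X_i))^2$ over the second half. Conditionally on the first half, the excess loss
$$d(Y,\hat m_J(X))^2-d(Y,m(X))^2$$
is bounded in absolute value by $2d(\hat m_J(X),m(X))$. By Lemma 1, its mean is comparable to $\int d(\hat m_J(x),m(x))^2dx$. Its variance is therefore at most a constant times its mean. Bernstein's inequality and a union bound show that the selected estimator has risk at most $C\{R(\hat m_{J_*})+\log(np^s)/n\}$. ∎

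### A.5 Lower bounds

The first terms in both lower bounds are classical and need no curvature. Use only the factor $\mathbb R^q$ in Section 5.3, and give $u$ the density $1+4\sqrt q\,\psi u_1$ with respect to the uniform law on the cube, where $|\psi|\le1/2$. The mean is a fixed nonzero vector times $\psi$, and Kullback–Leibler divergences are at most $C(\psi-\psi')^2$. The two-point method gives $n^{-1/2}$. Assouad's lemma, with bumps of width and height of order $n^{-1/(s+2)}$, gives $n^{-2/(s+2)}$ (Tsybakov, 2009, Chapter 2).

For the second terms we use the full configuration. We reveal all the variables $(u_i,\beta_i,\zeta_i)$ to the procedure. By (6), these determine $\Delta$.

*Proof of Theorem 1(b).* Take $R=\lceil n^{2/q}\rceil$, so that $N\ge n^2$. Under the null hypothesis let $P=Q=P^0_\sigma$. The law of the revealed variables then does not depend on $\sigma$. Under the alternative let $P=P_\sigma^{1/2}$ and $Q=P_\sigma^{-1/2}$, with $\sigma$ uniform. By (7), the shift is $\delta\asymp n^{-4/q}$.

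With $\sigma'$ an independent copy of $\sigma$, the chi-square divergence of the mixture from the null law satisfies
$$1+\chi^2=\mathbb E\Big(1+\frac{\sigma\cdot\sigma'}{4N}\Big)^{2n}\le e^{n^2/(8N)}\le e^{1/8}.$$
The total variation distance is at most $\frac12\sqrt{\chi^2}<1/4$. A test of level $1/4$ therefore has power at most $1/2$ for some $\sigma$. ∎

*Proof of Theorem 2(b).* Let $\gamma\in(0,1/2)$ be a small constant, and put
$$R=\big\lceil(n^2/\gamma)^{1/(2s+q)}\big\rceil,\qquad B=R^2,\qquad M=B^s .$$
Then $n^2/(MN)\le\gamma$. Fix $D$ disjoint sets of $s$ coordinates, where $D$ is a constant chosen below. This requires only $p\ge sD$.

*The prior.* Choose one of these sets, $J$, uniformly. Independently choose fair signs $\sigma_c$ for the $N$ response subcubes and fair signs $\tau_L$ for the $M$ leaves defined by $J$. Let $b(t)$ be the sup-norm distance from $t$ to the boundary of $[0,1]^s$, and put $\kappa=\int b^2>0$. Define
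$$\psi(x)=\tau_{L_J(x)}\,b(Bx_J\bmod1),\qquad P_x=P_\sigma^{\psi(x)}.$$
By (7), $m$ is Lipschitz with constant $\delta B\le1$. Hence Assumptions 2 and 3 hold.

Let $\mathcal D$ consist of the covariates, the revealed variables and the estimator's randomness. Let $\mathbb P_J$ be its law given $J$, averaged over $\sigma$ and $\tau$. Let $\mathbb P_0$ be its law when the $\beta_i$ are independent fair signs.

*The relevant coordinates are hidden.* Given $\sigma$ and $\tau$, the likelihood ratio with respect to $\mathbb P_0$ is
$$\prod_{i=1}^n\{1+\beta_i\sigma_{c(u_i)}\psi(X_i)\}.\tag{19}$$
Introduce independent copies $\sigma',\tau'$. The sub-Gaussian bounds for sums of signs give
$$\begin{aligned}1+\chi^2(\mathbb P_J,\mathbb P_0)&=\mathbb E\Big(1+\kappa\,\frac{\sigma\cdot\sigma'}N\,\frac{\tau\cdot\tau'}M\Big)^n\\&\le\mathbb E\exp\Big\{\frac{n^2(\tau\cdot\tau')^2}{2M^2N}\Big\}\le(1-\gamma)^{-1/2}.\end{aligned}$$
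So $\mathbb P_J$ and $\mathbb P_0$ are within $\sqrt\gamma$ in total variation.

*The weights miss the correct leaf.* Define
$$Z_J=\int\sum_iw_i(x)\,\mathbf 1\{X_i\in L_J(x)\}\,dx\in[0,1].$$
Fix an integer $a$ for which $nM^{-a}\to0$. For fixed $x$, the probability that some $X_i$ shares the leaf of $x$ for at least $a$ of the $D$ sets is at most $n\binom DaM^{-a}$. The weights are nonnegative and sum to one, so
$$\frac1D\sum_J\mathbb E_JZ_J\le\sqrt\gamma+\frac1D\sum_J\mathbb E_0Z_J\le\sqrt\gamma+\frac aD+o(1).\tag{20}$$

*Observations outside that leaf do not help.* Call a leaf *isolated* if none of its observations shares a response subcube with an observation outside it. The $u_i$ are uniform and independent of the covariates. A given leaf therefore fails to be isolated with probability at most $n^2/(MN)\le\gamma$.

Suppose $L$ is isolated. Reverse $\tau_L$ together with the signs $\sigma_c$ of all subcubes observed in $L$. This preserves the prior and the likelihood (19). For $X_i\notin L$, it leaves $\xi_i=\beta_i\sigma_{c(u_i)}$ unchanged. Hence $\mathbb E[\xi_i\tau_L\mid\mathcal D,J]=0$ for these $i$. Since $|\psi|\le1/2$,
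$$2\,\mathbb E\int\psi(x)\sum_iw_i(x)\xi_i\,dx\le\gamma+\frac1D\sum_J\mathbb E_JZ_J.\tag{21}$$

*Conclusion.* The weighted Fréchet mean lies in the totally geodesic product, and its coordinate in the factor $\mathbb R$ is $\delta\sum_iw_i(x)\xi_i$. By (7), (20) and (21), the risk averaged over the prior is at least
$$\delta^2\,\mathbb E\int\Big(\sum_iw_i(x)\xi_i-\psi(x)\Big)^2dx\ \ge\ \delta^2\Big(\kappa-\gamma-\sqrt\gamma-\frac aD-o(1)\Big).$$
For $\gamma$ small and $D$ large, this is at least $\kappa\delta^2/2$. Finally, $\delta^2\asymp R^{-4}\asymp n^{-8/(2s+q)}$, and the matrices have size $q+2R^q+3=O(n^2)$. ∎
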